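# Accuracy Limits of Event-Triggered Desynchronisation in Networked Phase Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desynchronising controllers with limited communication hold their input constant between events. We study how small the order parameter $R$ can be kept in this way for $N\ge4$ smooth, fully actuated phase oscillators whose phase velocities must stay in a fixed positive interval. For every network sufficiently close to a Kuramoto network, we construct a model-based event-triggered state feedback that achieves $|R|\le\varepsilon$ from every initial state with dwell time of order $\varepsilon^{1/\lfloor N/2\rfloor}$. Conversely, arbitrarily close to every Kuramoto network in the $C^{\lceil N/2\rceil-1}$ norm, there is an open set of networks for which every piecewise constant control needs a mean update rate of order at least $\varepsilon^{-1/\lceil N/2\rceil}$. For even $N$, the worst-case exponent in this class is therefore exactly $2/N$. We also obtain dwell times of order $\varepsilon^{1/\lceil N/2\rceil}$ for a generic phase response curve under weak coupling and detuning. Finally, for typical networks, no control with a finite mean update rate achieves $R\to0$. All estimates are for fixed $N$ as $\varepsilon\to0$.

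**Key words.** Desynchronisation, event-triggered control, Kuramoto model, dwell time, lower bounds, power sums

**MSC codes.** 93C57, 93C65, 34C15, 93B70

## 1. Introduction

The suppression of synchrony in oscillator populations is a standard model problem for deep brain stimulation [13], and appears in control theory as phase balancing [5]. When communication is costly, the input is recomputed only at events and is held in between [15]. The oscillators keep moving during a hold, so an input that was correct at the last event soon leaves a residual order parameter. How small can this residual be made with a given number of updates?

The closest work is that of Yang, Zhang, Lamb, Voon, Schöll and Lin [16]. They set the objective $R\to0$, propose speed-gradient laws triggered by relative changes of $|R|^2$, and give dwell-time bounds. For heterogeneous frequencies their controller retains a sign term that is evaluated continuously. Two questions remain: (1) can the objective be met when the whole input is held and the update rate is finite, and (2) if not, what is the best trade-off between accuracy and update rate?

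Sampled-data theory gives a first indication. With sampling period $h$, sliding mode designs of relative degree one have boundary layers of order $h^2$ [14] or $h^3$ [12], and higher-order sliding modes tie the exponent to the sliding order [9]. Taylor-based redesign improves the order of convergence to a continuous-time closed loop under geometric conditions [8]. In linear regulation, removing the intersample ripple altogether requires a continuous internal model [7]. We know of no earlier result in which the accuracy order of a held desynchronising input grows with the size of the network.

We show that it grows linearly. The network has $N$ inputs, while $R$ has only two real components, and every two spare inputs can cancel one more time derivative of $R$. Say informally that a network has order $p$ if holds of length $h$ leave a residual of size $h^p$. For smooth, fully actuated networks with $N\ge4$ and phase velocities in a fixed positive interval, we prove the following.

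- Every network close enough to a Kuramoto network attains order $\lfloor N/2\rfloor$. For an open dense set of phase response curves, every network with weak enough coupling and detuning attains order $\lceil N/2\rceil$. The controller uses the model and the full state (Corollary 4.2).
- Arbitrarily close to every Kuramoto network in $C^{\lceil N/2\rceil-1}$, there are open sets of networks on which no controller exceeds order $\lceil N/2\rceil$ (Theorem 5.3). The bounds match for even $N$ and differ by one for odd $N$.
- The answer to question (1) is negative in general, even under the standing hypotheses of [16] (Theorem 6.1). Typical networks have order at most $N$ (Theorem 6.3).

The cancellation conditions are weighted power-sum equations. With weights $\pm1$ they are the Prouhet–Tarry–Escott equations [3], and exponential sums with such weights and a zero of high order are constructed in [6]. Here the weights are the states of the oscillators, and they move. One solution is therefore not enough: the upper bound needs enough solutions at a single state to steer the network. Likewise, counting equations does not give the lower bound, because a controller may seek out exceptional states and switch rapidly to stay there.

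Section 2 formulates the problem. Section 3 constructs the control laws, and Section 4 gives their event-triggered implementation. Section 5 proves the lower bound, Section 6 treats two further classes of examples, and Section 7 concludes.

## 2. Problem formulation and preliminaries

We consider the phase dynamics

$$\dot\theta_j=f_j(\theta)+b_j(\theta_j)u_j,\qquad j=1,\dots,N,\quad \theta\in\mathbb T^N, \tag{2.1}$$

and call the pair $(f,b)$ a *network*. The phase-reduced model of [16] has $f_j=\omega_j+\sum_kA_{jk}\Gamma(\theta_k,\theta_j)$.

**Hypothesis 2.1.** Throughout, $N\ge4$, the functions $f_j,b_j$ are $C^\infty$, and $b_j>0$. An interval $I=[\underline v,\bar v]$ with $0<\underline v<\bar v$ is fixed.

Write

$$z_j=e^{\mathrm i\theta_j},\qquad R=\frac1N\sum_jz_j,\qquad s_j=\operatorname{Im}(R\bar z_j),\qquad \mathbf 1=(1,\dots,1).$$

A state is *balanced* if $R=0$, and *collinear* if all $z_j$ lie on one line through the origin. A *Kuramoto network* has $f_j=\omega_j+Ks_j$ and $b_j\equiv1$, with arbitrary real $\omega_j$ and $K$.

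**Definition 2.2.** An *admissible trajectory* is a solution of (2.1) on $[0,\infty)$ with $\dot\theta\in I^N$, whose input is piecewise constant with finitely many updates in each bounded interval. If $n(t)$ counts the updates in $[0,t]$, its *mean update rate* is $\lambda=\liminf_{t\to\infty}n(t)/t$.

A network *attains order $p$* if there is $c>0$ with the following property. For all small $\varepsilon>0$, every initial state has an admissible trajectory with inter-event times at least $c\varepsilon^{1/p}$ and with $|R(t)|\le\varepsilon$ for all large $t$.

A network is *limited to order $p$* if there is $c>0$ such that, for all small $\varepsilon>0$, every admissible trajectory satisfies

$$\limsup_{t\to\infty}|R(t)|\le\varepsilon\quad\Longrightarrow\quad\lambda\ge c\,\varepsilon^{-1/p}.$$

In a network limited to some order, $R\to0$ forces $\lambda=\infty$. This applies to every triggering rule, whatever information it uses.

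**Remark 2.3.** The condition $\dot\theta\in I^N$ says that the input is bounded and that the units keep oscillating. Without it, one constant input could stop all the oscillators at a balanced state, far outside the regime of phase reduction.

It is convenient to use the initial velocity $v$ as the control variable. Given $(\theta,v)$, hold the input

$$u_j=\frac{v_j-f_j(\theta)}{b_j(\theta_j)}, \tag{2.2}$$

and let $G_r(\theta,v)$ be the $r$th time derivative of $R$ at the start of the resulting motion. Thus $G_0=R$ and $G_1=\frac{\mathrm i}N\sum_jz_jv_j$. For $r\ge1$, the chain rule shows that $G_r$ is a universal smooth function of $\theta$, $v$ and the $(r-1)$-jet of $(f,b)$ at $\theta$.

Differentials of complex-valued maps are always taken over $\mathbb R$. We use the following standard facts [2, Chapter 2]. Polynomial images of semialgebraic sets are semialgebraic and have no larger dimension. A semialgebraic set is a finite union of smooth manifolds. If it has empty interior, it lies in the zero set of a nonzero polynomial.

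## 3. Control laws for high-order desynchronisation

We seek a region in which the first $p-1$ derivatives of $R$ can be cancelled while the state is kept inside.

**Definition 3.1.** Let $p\ge2$ and $G=(G_1,\dots,G_{p-1})$. A velocity $v\in\operatorname{int}I^N$ is *$p$-regular* at a balanced state $\theta$ if $G(\theta,v)=0$ and $\partial_vG(\theta,v)$ maps onto $\mathbb C^{p-1}$.

A *holding region of order $p$* is a compact set $\mathcal D=\{E\le1\}$, with $E$ smooth on an open subset of $\mathbb T^N$, such that:

1. $\{E<1\}$ contains a circle $\theta^*+\mathbb R\mathbf 1$ of balanced states;
2. every balanced $\theta\in\mathcal D$ has a $p$-regular velocity $v$, which satisfies $dE(\theta)v<0$ if $E(\theta)=1$.

For Kuramoto networks the construction rests on the power sums

$$M_r(w)=\sum_jz_jw_j^r,\qquad w\in\mathbb R^N.$$

For a balanced noncollinear $z$, let $T_z=\ker M_1$. This is the tangent space of the balanced set and has dimension $N-2$. Let $\mathcal W_p(z)$ be the set of zeros of $(M_1,\dots,M_{p-1})$ at which the differential of this map is onto. Then $\mathcal W_{p+1}(z)\subset\mathcal W_p(z)\subset T_z$. By the binomial theorem, $\mathcal W_p(z)$ is invariant under $w\mapsto aw+a'\mathbf 1$ for $a\ne0$, and on $\mathcal W_p(z)$ this map multiplies $M_p$ by $a^p$.

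**Theorem 3.2.** *For $p=\lfloor N/2\rfloor$ there is a balanced noncollinear $z$ such that $\mathcal W_p(z)$ spans $T_z$.*

*Proof.* For $N=4$, take the vertices of a square; then $\mathcal W_2(z)=T_z$. For $N\ge5$ we prove a stronger statement by induction from $N$ to $N+2$.

The statement is that there are a balanced noncollinear $z$, two vectors $\zeta,\zeta'\in\{\pm z_1,\dots,\pm z_N\}$ forming an angle $\gamma\in(0,\pi/2)$, and a finite set

$$\mathcal P\subset\mathcal W_p(z)\times(\mathbb R\setminus\{0\})$$

with the following properties, where $m=M_p(w)/\nu^p$ for $(w,\nu)\in\mathcal P$:

- (a) every $m$ lies in the open sector positively spanned by $\zeta,\zeta'$, and $|\operatorname{Im}(\bar\zeta m)|=1$;
- (b) the numbers $m$ are not all equal;
- (c) $\mathcal P$ spans $T_z\times\mathbb R$.

*The case $N=5$.* Let $z_j=e^{2\pi\mathrm ij/5}$ and $w_j=\cos(4\pi j/5+\varphi)$. Then $M_1(w)=0$ and $M_2(w)=\frac54e^{2\mathrm i\varphi}$. Take $\zeta=1$, $\zeta'=z_1$ and $\nu=(\frac54\sin2\varphi)^{1/2}$. The pairs $(w,\pm\nu)$ and $(w+\mathbf 1,\nu)$, for two distinct values $\varphi\in(0,\pi/5)$, satisfy (a)–(c).

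*The case $N=6$.* Let

$$(a_1,a_2,a_3)=(e^{-\mathrm i\pi/6},-e^{\mathrm i\pi/6},\mathrm i),\qquad(e_1,e_2,e_3)=(1,1,5).$$

The $a_k$ form an equilateral triple. For small $\rho$ put $z_{k,\pm}=a_k(\rho)e^{\pm\mathrm i\rho e_k}$, where the unit vectors $a_k(\rho)=a_k+O(\rho^2)$ are chosen to make $z$ balanced. For $\sigma=(\sigma_1,\sigma_2,1)$ with $\sigma_1,\sigma_2=\pm1$, let $w^\sigma_{k,\pm}=\pm\sigma_k$.

At $\rho=0$, the oscillators with $w_j^\sigma=1$ form an equilateral triple, and so do those with $w_j^\sigma=-1$. Hence $M_1=M_2=0$. Variations within the two triples change $(M_1,M_2)$ to first order by $(A+B,2A-2B)$, with $A,B\in\mathbb C$ arbitrary. The implicit function theorem therefore gives $w=w^\sigma+O(\rho)$ in $\mathcal W_3(z)$.

Since $M_1(w)=0$ and $x^3-3x$ has critical points at $\pm1$,

$$M_3(w)=\sum_jz_j(w_j^3-3w_j)=-2\sum_jz_jw_j^\sigma+O(\rho^2)=4\rho\mu_\sigma+O(\rho^2),$$

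where $\mu_\sigma=5-\mathrm i(\sigma_1a_1+\sigma_2a_2)$. Take $\zeta=z_{1,+}$, $\zeta'=-z_{2,+}$ and $\nu=(\operatorname{Im}\bar\zeta M_3(w))^{1/3}$.

The limiting sector is $|\arg m|<\pi/6$. It contains $\mu_\sigma$ because $|\mu_\sigma-5|\le2$, so (a) holds for small $\rho>0$. The values $4$ and $5-\mathrm i\sqrt3$ of $\mu_\sigma$ have different arguments, which gives (b).

For $(\sigma_1,\sigma_2)=(1,1),(-1,-1),(1,-1),(-1,1)$, the numbers $\operatorname{Im}(\bar a_1\mu_\sigma)$ are $2,3,1,4$. The only linear relation among the four $w^\sigma$ is that the first two have the same sum as the last two. Since $2^{1/3}+3^{1/3}\ne1+4^{1/3}$, the four limits of $(w,(4\rho)^{-1/3}\nu)$ are independent. They are orthogonal to $(\mathbf 1,0)$, so adding one pair $(w+\mathbf 1,\nu)$ gives (c).

*The induction step.* We add a nearly antipodal pair that moves much faster than the other oscillators. After rotating, conjugating and relabelling, we may assume $\zeta=1$, $\zeta'=e^{\mathrm i\gamma}$ and $z_1=\sigma\in\{\pm1\}$. Then $m=\kappa+\mathrm i$ with $\kappa>\cot\gamma>0$, and $\kappa$ is not constant on $\mathcal P$. Set

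$$z_{N+1}=\sigma\cos\rho^p-\mathrm i\sin\rho^p,\qquad z_{N+2}=-\sigma\cos\rho^p-\mathrm i\sin\rho^p .$$

The vectors $z_2,\dots,z_N$ are noncollinear, since otherwise $z_1$ would lie on their line. We can therefore move them smoothly by $O(\rho^p)$ to restore balance.

Oscillator $N+2$ has two possible partners, $l=N+1$ and $l=1$. They satisfy

$$z_l+z_{N+2}=-\mathrm id\rho^p+O(\rho^{2p}),$$

with $d=2$ and $d=1$ respectively. Define $W\in\mathbb R^{N+2}$ by

$$W_{N+2}=Y/\rho,\qquad W_l=Y/\rho+\sigma\rho^{p-1}X,$$

and by giving the other $N$ oscillators the velocities $x\in\mathbb R^N$. When $l=1$, oscillator $N+1$ takes the place of oscillator $1$ among these. The fast pair contributes

$$\rho^{p-r}\bigl(-\mathrm idY^r+rXY^{r-1}+O(\rho^p)\bigr) \tag{3.1}$$

to $M_r(W)$. Hence the equations $M_1(W)=\dots=M_p(W)=0$ are smooth in $(x,X,Y,\rho)$. At $\rho=0$ they read

$$M_r(x)=0\quad(1\le r<p),\qquad M_p(x)-\mathrm idY^p+pXY^{p-1}=0 .$$

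Each $(w,\nu)\in\mathcal P$ gives the solution

$$x=w,\qquad Y=d^{-1/p}\nu,\qquad X=-\kappa\nu^p/(pY^{p-1}).$$

The differential in $(x,X,Y)$ is block triangular and onto, because $w\in\mathcal W_p$ and $Y\ne0$. The solution thus continues to small $\rho>0$ and yields $W\in\mathcal W_{p+1}$ for the enlarged configuration. By (3.1),

$$\rho M_{p+1}(W)\to-d^{-1/p}\nu^{p+1}\tilde m,\qquad \tilde m=\tfrac{p+1}{p}\kappa+\mathrm i .$$

As the new $\zeta$ take the negative of the displaced $\zeta'$, which tends to $-e^{\mathrm i\gamma}$. As the new $\zeta'$ take $-1$. Choose $\nu^+$ with the sign of $\nu$ and with the modulus required by the normalisation in (a). Then

$$\rho^{1/(p+1)}\nu^+\to d^{-1/(p(p+1))}g(\kappa)\,\nu,\qquad g(\kappa)=\bigl(\tfrac{p+1}p\kappa\sin\gamma-\cos\gamma\bigr)^{1/(p+1)},$$

and $g$ is positive and strictly increasing. The new numbers $m$ tend to positive multiples of $-\tilde m$. These lie inside the limiting sector, and their arguments determine $\kappa$. So (a) and (b) hold for small $\rho$.

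To prove (c), apply the invertible linear map

$$(W,\nu^+)\mapsto\bigl((W_1+W_{N+1}-W_{N+2},W_2,\dots,W_N),\ \rho W_{N+1},\ \rho W_1,\ \rho^{1/(p+1)}\nu^+\bigr).$$

For the two choices of partner, the images tend to

$$\bigl(w,\,2^{-1/p}\nu,\,0,\,\mu g(\kappa)\nu\bigr)\quad\text{and}\quad\bigl(w,\,0,\,\nu,\,g(\kappa)\nu\bigr),\qquad\mu=2^{-1/(p(p+1))}\ne1 .$$

Suppose a functional $(\ell,c_1,c_2,c_3)$ on $T_z\times\mathbb R^3$ annihilates all these limits. Subtracting the two relations and dividing by $\nu$ gives

$$2^{-1/p}c_1-c_2+(\mu-1)c_3\,g(\kappa)=0\quad\text{on }\mathcal P .$$

Since $\kappa$ is not constant, $c_3=0$. The old property (c) then gives $\ell=0$ and $c_1=c_2=0$. The limits therefore have rank $N+1$, and the new pairs have rank at least $N+1$ for small $\rho$. This is the dimension required in (c). ∎

Near a circle $\theta^*+\mathbb R\mathbf 1$ of balanced noncollinear states, we use the coordinates

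$$\theta=\theta^*+\psi\mathbf 1+\xi,\qquad\xi\perp\mathbf 1 .$$

Let $T=T_{z^*}$ and $T_0=T\cap\mathbf 1^\perp$, and let $\xi_0$ be the orthogonal projection of $\xi$ onto $T_0$. At balanced states,

$$\xi=\xi_0+O(|\xi|^2). \tag{3.2}$$

**Theorem 3.3.** *Every Kuramoto network has a holding region of order $p$ for each integer $2\le p\le N/2$.*

*Proof.* From a balanced state, the held motion is $\dot\theta_j=v_j+Ks_j$. Along it,

$$\frac{d}{dt}M_r(v)=\mathrm iM_{r+1}(v)+\mathrm iK\sum_jz_jv_j^r\operatorname{Im}(R\bar z_j).$$

By induction, $NG_r=\mathrm i^rM_r+\sum_{q<r}\Lambda_{rq}G_q$, where the real-linear maps $\Lambda_{rq}$ depend smoothly on $(\theta,v)$. This relation is triangular, so the $p$-regular velocities are exactly the elements of $\mathcal W_p(z)\cap\operatorname{int}I^N$.

Take $\theta^*$ from Theorem 3.2, and let $v_c$ be the midpoint of $I$. Choose a basis $w^1,\dots,w^{N-2}$ of $T$ in $\mathcal W_p(z^*)$, scaled so that all $v_c\mathbf 1\pm w^i$ lie in $\operatorname{int}I^N$. The set $\mathcal W_p$ is unchanged by a common rotation of the phases. By the implicit function theorem, every balanced state near the circle has a $p$-regular velocity within $O(|\xi|)$ of each $v_c\mathbf 1\pm w^i$.

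By (3.2), one of these velocities satisfies $\xi\cdot v\le-c|\xi|+O(|\xi|^2)$, with $c>0$ fixed. Hence $E=|\xi|^2/r_0^2$ defines a holding region for small $r_0$. ∎

The next theorem covers actuator gains that are far from constant. In this case the shape of the gain supplies the cancellations.

**Theorem 3.4.** *Let $p=\lceil N/2\rceil$ and $\omega_0\in\operatorname{int}I$. For a $C^\infty$-open and dense set of positive functions $b$, the network $\dot\theta_j=\omega_0+b(\theta_j)u_j$ has a holding region of order $p$.*

*Proof.* Let $k=p-1$, so that $2k\le N-1$, and let $\theta_j^*=2\pi j/N$. From a balanced state with $v=\omega_0\mathbf 1+w$,

$$Ne^{-\mathrm i\omega_0t}R(t)=\mathrm i\sum_j\frac{z_jw_j}{b(\theta_j)}\int_0^tb(\theta_j+\omega_0s)\,ds+O(|w|^2).$$

Thus $G(\theta,\omega_0\mathbf 1)=0$ at every balanced state. At $\theta^*+\psi\mathbf 1$, the differential $\partial_vG$ equals, up to an invertible triangular map,

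$$C(\psi)w=\Bigl(\sum_jz_j^*\beta_{rj}w_j\Bigr)_{0\le r<k},\qquad\beta_{rj}=\frac{b^{(r)}(\theta_j^*+\psi)}{b(\theta_j^*+\psi)} .$$

We require that (i) every $C(\psi)$ is onto, and (ii) the kernels of the $C(\psi)$ together span $T$. The set of $b$ satisfying both conditions is open. For $N=4$ both always hold.

To prove density for $N\ge5$, add to $b$ a small trigonometric polynomial. If its degree is large enough, its coefficients vary the jets of $b$ independently at the finitely many points used below.

For (i), note that $C$ fails to be onto exactly when some unit vector $a\in\mathbb C^k$ satisfies

$$\sum_{r<k}\beta_{rj}\operatorname{Re}(a_rz_j^*)=0,\qquad j=1,\dots,N.$$

Since $\beta_{0j}=1$, the $j$th equation is either inconsistent or a nontrivial affine condition on $(\beta_{rj})_{r\ge1}$, unless $\operatorname{Re}(a_rz_j^*)=0$ for all $r$. This exception confines $a$ to finitely many spheres of dimension $k-1$, and it affects at most two indices $j$. The bad arrays $\beta$ therefore form a semialgebraic set of codimension at least

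$$\min\{N-(2k-1),\ N-2-(k-1)\}\ge2 .$$

As $\psi$ is a single parameter, Sard's theorem shows that almost every perturbation avoids this set for all $\psi$.

For (ii), take any $w\in T$ with no zero entry. For $1\le r<k$, let row $r$ of $\beta$ be supported on $\{2r-1,2r,2r+1\}$, where the products $\beta_{rj}w_j$ take the values $1,-2\cos(2\pi/N),1$. Then $Cw=0$. Pairing row $r$ with columns $2r,2r+1$, and row $0$ with columns $2k,2k+1$, exhibits an invertible block triangular minor. So $C$ is onto.

Since $\mathbf 1\in T$, the space $T$ has a basis of such vectors $w$. Assign the corresponding arrays to $N-2$ distinct phases $\psi_i\in(0,2\pi/N)$. For these jets, the $C(\psi_i)$ are onto and their kernels span $T$. By Cramer's rule the same holds outside a proper algebraic set of jets, and hence for almost every perturbation.

Now assume (i) and (ii). Let $\Pi(\psi)$ and $P$ be the orthogonal projections onto $\ker C(\psi)$ and $\mathbf 1^\perp$. Consider the periodic linear system on $T_0$

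$$\dot\psi=\omega_0,\qquad\dot\xi_0=-P\Pi(\psi)\xi_0 .$$

We apply the usual persistent excitation argument [1, 11]. We have $\frac d{dt}|\xi_0|^2=-2|\Pi\xi_0|^2$. A solution whose norm is constant over a period is therefore constant and orthogonal to all the kernels, so it is zero by (ii). The system is thus exponentially stable. Integrating $|\xi_0(t)|^2$ over $[0,\infty)$ gives a smooth periodic positive definite quadratic form $V_\psi$ on $T_0$ with $\dot V=-|\xi_0|^2$.

At balanced states near the circle, $G(\theta,\omega_0\mathbf 1-\Pi\xi_0)=O(|\xi|^2)$. By (i) there is a $p$-regular velocity

$$v=\omega_0\mathbf 1-\Pi\xi_0+O(|\xi|^2).$$

By (3.2), the derivative of $V_\psi(\xi_0)+|\xi-\xi_0|^2$ along $v$ is $-|\xi|^2+O(|\xi|^3)$. A large multiple of this function is the required $E$. ∎

## 4. Desynchronisation with event-triggered updates

We now turn a holding region into a controller. As in sample-and-hold stabilisation [4], a descent direction is selected at each event. Here it must also cancel the higher derivatives of $R$.

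**Theorem 4.1.** *Suppose a network has a holding region $\mathcal D=\{E\le1\}$ of order $p$. Then every network sufficiently close to it in $C^{p-2}$ attains order $p$.*

*More precisely, let $h=c\varepsilon^{1/p}$, for a suitable $c>0$ depending on the network. After a transient of length at most $1+4\pi/(\bar v-\underline v)$, the bound $|R|\le\varepsilon$ is maintained by holding the input (2.2), with $v$ a suitable solution of*

$$G(\theta(t_k),v)=\bigl(-R(t_k)/h,\,0,\dots,0\bigr), \tag{4.1}$$

*until the event*

$$t_{k+1}=\inf\bigl\{t>t_k:\ |R(t)|=\varepsilon\ \text{ or }\ E(\theta(t))=1\ \text{ or }\ \dot\theta(t)\in\partial I^N\bigr\}. \tag{4.2}$$

*All inter-event times are at least $h$.*

*Proof.* At each balanced point of $\mathcal D$, apply the implicit function theorem to $G=(y,0,\dots,0)$, with $\theta$, $y$ and the $(p-2)$-jet of the network as parameters. A finite subcover gives $\delta>0$ with the following property. For every network within $C^{p-2}$-distance $\delta$, every $\theta\in\mathcal D$ with $|R|\le\delta$, and every $|y|\le\delta$, there is a solution $v$ such that

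$$v\in[\underline v+\delta,\bar v-\delta]^N,\qquad dE(\theta)v\le-\delta\ \text{ if }E(\theta)\ge1-\delta. \tag{4.3}$$

Fix such a network. Choose $C_0>0$ with $|G_p|\le p!\,C_0$ on $\mathbb T^N\times I^N$, and define $h$ by $\varepsilon=2C_0h^p$.

Suppose $\theta(t_k)\in\mathcal D$ and $|R(t_k)|\le\varepsilon$. Then $|R(t_k)|/h\le2C_0h^{p-1}$, so for small $\varepsilon$ equation (4.1) has a solution satisfying (4.3). During a hold of length $h$, the quantities $\dot\theta$, $E$ and $\dot E$ change by $O(h)$. Hence $\dot\theta\in\operatorname{int}I^N$ and $E<1$ on $(t_k,t_k+h]$. For $0<s\le1$, Taylor's theorem gives

$$|R(t_k+sh)|\le(1-s)|R(t_k)|+C_0s^ph^p\le\varepsilon\bigl(1-s+\tfrac12s^p\bigr)<\varepsilon .$$

Thus $t_{k+1}-t_k\ge h$. By (4.2), the same assumptions hold at $t_{k+1}$ if it is finite.

It remains to reach $\mathcal D$. Let $t_*$ be the first multiple of $h$ exceeding $4\pi/(\bar v-\underline v)$. Represent $\theta^*-\theta(0)$ in $[-\pi,\pi]^N$ and put

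$$v^*=v_c\mathbf 1+(\theta^*-\theta(0))/t_* .$$

Its components lie in the middle half of $I$. The mean velocity over a hold of length $h$ is a continuous function $v+O(h)$ of the initial velocity $v$. By Brouwer's theorem, it equals $v^*$ for some $v=v^*+O(h)$. Using these inputs on successive holds brings the state to $\theta^*+v_ct_*\mathbf 1$ at time $t_*$, with $\dot\theta\in I^N$ throughout. ∎

Combining this with Theorems 3.3 and 3.4 gives the upper bounds.

**Corollary 4.2.**

1. *Let $2\le p\le N/2$ be an integer. Every network sufficiently close in $C^{p-2}$ to a given Kuramoto network attains order $p$.*
2. *Let $\omega_0\in\operatorname{int}I$. For an open dense set of positive smooth functions $b$, every network with $f_j-\omega_0$ and $b_j-b$ sufficiently small in $C^{\lceil N/2\rceil-2}$ attains order $\lceil N/2\rceil$.*

**Remark 4.3.** Both statements allow any graph and any smooth coupling function, provided the added coupling is weak. The neighbourhoods and constants depend on $N$, on $I$ and on the reference network. We do not estimate them, and the construction may make them very small for large $N$.

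## 5. Lower bounds on the update rate

Let

$$\Sigma_p=\{\theta:\ G_0(\theta,v)=\dots=G_p(\theta,v)=0\text{ for some }v\in I^N\}.$$

An *$I$-curve* is a Lipschitz curve $[0,4\pi/\underline v]\to\mathbb T^N$ with velocity in $I^N$ almost everywhere. This class includes all limits of rapidly switching admissible motions. A network is *$p$-obstructed* if no $I$-curve lies in $\Sigma_p$.

**Lemma 5.1.** *The $p$-obstructed networks form a $C^{p-1}$-open set, and each of them is limited to order $p$.*

*Proof.* The function $g(\theta)=\min_{v\in I^N}\max_{0\le r\le p}|G_r(\theta,v)|$ is continuous and vanishes exactly on $\Sigma_p$. The set of $I$-curves is compact by the Arzelà–Ascoli theorem. So a network is $p$-obstructed exactly when, for some $\gamma>0$, every $I$-curve contains a point with $g\ge2\gamma$. Since $g$ depends continuously, in the uniform norm, on the network in $C^{p-1}$, this condition is open.

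By uniform continuity there is $\ell>0$ such that, along any admissible trajectory, each time window of length $4\pi/\underline v$ contains an interval of length $\ell$ on which $g\ge\gamma$. Suppose the input is constant on a subinterval of length $\tau\le1$. Taylor's theorem and the equivalence of norms on polynomials of degree $p$ give

$$\sup|R|\ge c_p\gamma\tau^p-C\tau^{p+1}$$

on that subinterval. For $\tau=(8\varepsilon/(c_p\gamma))^{1/p}$ and small $\varepsilon$, the right side exceeds $2\varepsilon$. If $\limsup|R|\le\varepsilon$, every sufficiently late window must therefore contain at least $\lfloor\ell/\tau\rfloor$ updates. ∎

The number $N/2$ enters through the next lemma. It holds at every state, with no genericity assumption. Its proof resembles the count of controllability indices of a two-input linear system [10].

**Lemma 5.2.** *Let $2p\ge N$, $z\in\mathbb C^N$ and $c_1,\dots,c_{p-1}\in\mathbb C$. Then the semialgebraic set*

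$$\mathcal V=\{M_p(w):\ w\in\mathbb R^N,\ w_2=0,\ M_r(w)=c_r\text{ for }1\le r<p\}$$

*has empty interior in $\mathbb C$.*

*Proof.* Suppose not, and decompose the set of allowed $w$ into finitely many smooth manifolds. By Sard's theorem, $M_p$ has rank two at some point $w$ of one of them. There are then real tangent vectors $y,y'$ with $y_2=y_2'=0$ and

$$\sum_jz_jw_j^{r-1}y_j=\begin{cases}0,&r<p,\\1,&r=p,\end{cases}\qquad\sum_jz_jw_j^{r-1}y'_j=\begin{cases}0,&r<p,\\ \mathrm i,&r=p.\end{cases}$$

Consider the real-linear map $x\mapsto\bigl(\sum_jz_jw_j^{r-1}x_j\bigr)_{1\le r\le p}$. For $0\le q<p$, apply it to $(w_j^qy_j)_j$ and $(w_j^qy_j')_j$. The images vanish in the components $r<p-q$, and equal $1$ and $\mathrm i$ in the component $r=p-q$.

These $2p$ vectors are therefore independent over $\mathbb R$. They all lie in the hyperplane $x_2=0$, so $2p\le N-1$, a contradiction. ∎

We now perturb the network so that a controller would have to produce more values of $M_p$ than Lemma 5.2 allows. For an integer $n\ge1$ let

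$$\chi_n(x)=n^{1-p}\cos\bigl(nx-(p-1)\pi/2\bigr).$$

Its derivative of order $p-1$ is $\cos nx$, while $\chi_n$ and its lower derivatives are $O(1/n)$.

**Theorem 5.3.** *Let $p\ge N/2$ be an integer, let $\omega_j$ and $K$ be arbitrary, and let $\eta>0$. Put $\eta'=\eta$ for odd $p$ and $\eta'=0$ for even $p$. For all sufficiently large integers $L$, the network*

$$\dot\theta_j=\omega_j+Ks_j+\eta\,\chi_{L^j}(\theta_j)+\delta_{j2}\,\eta'\sin^{p-2}\theta_1+u_j \tag{5.1}$$

*is $p$-obstructed. Consequently, every $C^{p-1}$-neighbourhood of a Kuramoto network contains a nonempty open set of networks limited to order $p$.*

*Proof.* Suppose that, for infinitely many $L$, an $I$-curve $\theta^L$ lies in the set $\Sigma_p$ of (5.1). There is a time $t_L\le2\pi/\underline v$ with $\theta_1^L(t_L)=0$. Along a subsequence, $\theta^L(t_L)$ converges to a balanced state $\theta^*$ with $\theta_1^*=0$. Write $z_j=e^{\mathrm i\theta_j^*}$.

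*Step 1: all top derivatives occur at $\theta^*$.* Fix $\phi\in[-\eta,\eta]^N$. Starting at $t_L$, wait until $\eta\cos(L\theta_1^L)=\phi_1$, then until $\eta\cos(L^2\theta_2^L)=\phi_2$, and so on. The $j$th wait lasts at most $2\pi/(\underline vL^j)$. The later waits therefore change $L^j\theta_j^L$ by only $O(1/L)$.

We obtain points of $\Sigma_p$ that tend to $\theta^*$ and at which $\eta\cos(L^j\theta_j)\to\phi_j$ for every $j$. Along a further subsequence, the associated velocities tend to some $v\in I^N$. The $(p-1)$-jets of (5.1) at these points also converge. By continuity of the $G_r$, the solution $\theta=\theta^*+x$ of

$$\dot x_j=v_j+Ks_j+\frac{\phi_jx_j^{p-1}}{(p-1)!}+\delta_{j2}\eta'x_1^{p-2},\qquad x(0)=0, \tag{5.2}$$

satisfies $R(t)=O(t^{p+1})$. The velocity $v$ depends on $\phi$, but $\theta^*$ does not.

*Step 2: the moment equations.* Since $s_j=O(t^{p+1})$, and $p\ge3$ whenever $\eta'\ne0$, integration of (5.2) gives

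$$x_j=v_jt+\delta_{j2}\eta'v_1^{p-2}\frac{t^{p-1}}{p-1}+\phi_jv_j^{p-1}\frac{t^p}{p!}+O(t^{p+1}).$$

Put $w=v-v_2\mathbf 1$ and expand $Ne^{-\mathrm iv_2t}R(t)$ to order $p$. We find $M_r(w)=0$ for $r\le p-2$, together with

$$M_{p-1}(w)=\mathrm i^{-p}(p-2)!\,\eta'z_2v_1^{p-2},\qquad\sum_jz_j\phi_jv_j^{p-1}=-\mathrm i^{p-1}M_p(w). \tag{5.3}$$

If $z$ were collinear, all $z_j$ and all $M_r(w)$ would be real, because $z_1=1$. For odd $p$ this contradicts the first equation in (5.3). For even $p$ it contradicts the second, with $\phi=(\eta,0,\dots,0)$. Hence $z_1$ and some $z_l$ form a real basis of $\mathbb C$.

*Step 3: the contradiction.* Let $\mu=v_1^{(p-2)/(p-1)}$. The moments of $w/\mu$ of orders below $p$ do not depend on $\phi$ or $v$. By Lemma 5.2, all the points

$$\mu^{-p}\sum_jz_j\phi_jv_j^{p-1}=-\mathrm i^{p-1}M_p(w/\mu) \tag{5.4}$$

lie in one semialgebraic set with empty interior. In the coordinates given by $z_1,z_l$, they are zeros of a nonzero real polynomial $H$.

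Let $H_0$ be the lowest-degree homogeneous part of $H$, and choose $a_0>0$ with $H_0(1,a)\ne0$ for $0<a\le a_0$. Fix $a\in(0,1]$ with $a(\bar v/\underline v)^{p-1}\le a_0$. Take $\phi_1=\tau$, $\phi_l=a\tau$ and all other $\phi_j=0$. The point (5.4) then has coordinates

$$\tau\,\mu^{-p}\bigl(v_1^{p-1},\,a\,v_l^{p-1}\bigr).$$

As $v$ ranges over $I^N$, the vector multiplying $\tau$ stays in a compact set on which $H_0\ne0$. So $H$ does not vanish at this point for small $\tau>0$, whatever $v$ is. This contradiction proves that (5.1) is $p$-obstructed for large $L$.

The perturbation in (5.1) has $C^{p-1}$ norm $O(\eta)$, uniformly in $L$. The last assertion now follows from Lemma 5.1. ∎

**Corollary 5.4.** *Fix a Kuramoto network, and let $p^*$ be the supremum of the orders attained by all networks in some $C^{\lceil N/2\rceil-1}$-neighbourhood of it. Then*

$$\lfloor N/2\rfloor\le p^*\le\lceil N/2\rceil .$$

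*If $N$ is even, every such neighbourhood contains a nonempty open set of networks for which the infimal mean update rate needed for $\limsup|R|\le\varepsilon$ lies between two positive multiples of $\varepsilon^{-2/N}$, for all small $\varepsilon$.*

*Proof.* Combine Corollary 4.2 and Theorem 5.3. ∎

**Remark 5.5.** The dependence on $N$ persists when the norm is kept fixed. Fix $p\ge2$ and measure perturbations in $C^{p-1}$. If $N\ge2p+2$, every small perturbation of a Kuramoto network attains order $p+1$. If $N\le2p$, there are arbitrarily small perturbations limited to order $p$.

## 6. Further examples

### 6.1. A Kuramoto network with one detuned oscillator

The networks (5.1) need not satisfy the projection bound $\sum_js_jF_j\le M\sum_js_j^2$, with $F_j=f_j-\omega_j$, that is assumed in [16, Eq. (3.2)]. The next example does. Its uncontrolled dynamics is exactly the Kuramoto model, and only the actuator gains are perturbed.

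**Theorem 6.1.** *Let $p\ge N/2$ be an even integer, $K\ge0$ and $0<\eta<1$. Let $\omega_1=\omega_0+\Delta$ with $\Delta\ne0$, and let $\omega_j=\omega_0$ for $j\ge2$. For all sufficiently large integers $L$, the network*

$$\dot\theta_j=\omega_j+Ks_j+\bigl(1+\eta\,\chi_{L^j}(\theta_j)\bigr)u_j$$

*is $p$-obstructed, and hence limited to order $p$.*

*Proof.* Suppose not, and repeat Step 1 of the proof of Theorem 5.3. The held inputs tend to $v_j-\omega_j$. Thus (5.2) holds with $\eta'=0$ and with $\phi_j$ replaced by $(v_j-\omega_j)\phi_j$.

Take $\phi=\tau\mathbf 1$ with $0<\tau<\eta$. Expanding $R(t)$ gives $M_r(v)=0$ for $r<p$, and

$$\mathrm i^pM_p(v)+\mathrm i\tau\sum_jz_j(v_j-\omega_j)v_j^{p-1}=0 .$$

The sum equals $M_p(v)-\Delta z_1v_1^{p-1}$. Therefore

$$M_p(v-v_2\mathbf 1)=M_p(v)=\frac{\mathrm i\tau}{\mathrm i^p+\mathrm i\tau}\,\Delta z_1v_1^{p-1}.$$

Since $\mathrm i^p=\pm1$, the argument of this number fills an interval as $\tau$ varies. The set $\mathcal V$ of Lemma 5.2 with all $c_r=0$ is invariant under positive scaling. It therefore contains an open sector, which contradicts that lemma. ∎

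**Remark 6.2.** These networks have nondegenerate gains $b_j$, as in [16, Hypothesis 2.1], and satisfy the projection bound with $M=K$. For them, no fully held replacement of the hybrid controller of [16] can combine $R\to0$, a positive dwell time and velocities in $I$.

### 6.2. Typical networks

Exact desynchronisation also fails for almost every perturbation of any network. The perturbations below are on-site terms, of the kind produced by a phase variable that does not advance uniformly.

**Theorem 6.3.** *Let $(f,b)$ be any network. For Lebesgue-almost every $N$-tuple $\alpha$ of real trigonometric polynomials of degree at most $N$, the network with drifts $f_j+\alpha_j(\theta_j)$ and gains $b_j$ is limited to order $N$, for every choice of $I$.*

*Proof.* Every $I$-curve meets $\{\theta_1=0\}$. By Lemma 5.1, it suffices to show that, for almost every $\alpha$, the equations $G_0=\dots=G_N=0$ have no solution with $\theta_1=0$ and $v\in(0,\infty)^N$.

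The coefficients of $\alpha$ vary the $(N-1)$-jets of the $\alpha_j$ at the $\theta_j$ independently. For $r\ge2$, the highest derivatives of $\alpha$ enter $G_r$ only through

$$\frac{\mathrm i}N\sum_jz_jv_j^{r-1}\alpha_j^{(r-1)}(\theta_j).$$

At noncollinear states, $(G_2,\dots,G_N)$ is therefore a submersion in $\alpha$ onto a space of real dimension $2N-2$. The pairs $(\theta,v)$ with $\theta$ balanced and noncollinear and $\theta_1=0$ form a manifold of dimension $2N-3$. By Sard's theorem, almost every $\alpha$ gives no zero there.

There are finitely many balanced collinear states with $\theta_1=0$, and they have $z_j=\pm1$. At such a state, $G_1=0$ and $\operatorname{Re}G_2=0$ give

$$\sum_jz_jv_j=\sum_jz_jv_j^2=0 .$$

Since $N\ge4$, two of the $z_j$ coincide, so the quadratic form does not vanish identically on the hyperplane. These equations thus define a semialgebraic set of dimension at most $N-2$. The map $(\operatorname{Im}G_2,\dots,\operatorname{Im}G_N)$ is a submersion in $\alpha$ onto $\mathbb R^{N-1}$, and Sard's theorem again excludes zeros for almost every $\alpha$. ∎

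## 7. Conclusion

For typical smooth networks whose phase velocities stay in a positive interval, held inputs cannot drive the order parameter to zero at a finite update rate. Near the Kuramoto model, however, full actuation makes the residual decay like the power $\lfloor N/2\rfloor$ of the dwell time. For even $N$, this exponent is optimal in the worst case over $C^{N/2-1}$-small perturbations.

Three questions are left open. For odd $N$, the bounds in Corollary 5.4 differ by one. The examples of Theorem 5.3 are not small in higher norms, so for networks near the Kuramoto model that are typical in the sense of Theorem 6.3 we only locate the order between $\lfloor N/2\rfloor$ and $N$. Finally, our controller needs the exact model and the full state, and we do not know which orders survive measurement noise or model error. The lower bounds hold regardless of the information available to the controller.
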